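# A Short Proof of the Fine-Tuning Equation for Structured Sparsity Under Group Repartitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-sparse model is trained for one partition of its parameters, and that partition may later be revised. Li [2026] showed that, while the support stays fixed, the new optimum is the endpoint of the unique solution of an explicit Volterra integral equation. We derive this result from one identity: the derivative of the gradient integrates to zero along the segment joining two critical points. Points at different times give the equation, and points at the same time give uniqueness. The proof uses neither the implicit function theorem nor an existence or uniqueness theorem for differential equations. It treats feature moves, coefficient changes and their compositions together, for every $1\le p<\infty$ and every twice continuously differentiable loss.

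## 1 Introduction

The $\ell_{p,1}$ penalty selects parameters in groups, so a trained model depends on how the groups were drawn. When the grouping changes, Li [2026] deforms the old penalty into the new one and follows the optimum along the way. The main result of that paper, on which its algorithm rests, is an exact integral characterization of this path. It appears there as Theorem 3.7 for moving a feature, Theorem 3.8 for changing a coefficient, and Corollary 3.11 for a composite transition.

The three statements are obtained separately. The first uses the implicit function theorem and a Neumann series, the second a resolvent identity, and the third a commutativity theorem and a rotation of the parameter cube. A reader who knows continuation methods would shorten this to one application of the implicit function theorem, followed by a uniqueness argument. That is the simplest earlier route we know.

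Even that route does unnecessary work. The hard part of the implicit function theorem is to construct solutions, by contraction, minimization, or induction on the dimension. Here the optima are already given, because the hypothesis is a statement about their supports. It is enough to compare them two at a time.

**Our Contributions.** First, we reduce the characterization to a single identity between two critical points. It also proves uniqueness, which Li states without a separate argument. Second, we obtain all three closed-form integrands from one computation, including the endpoints at which a group becomes empty. Third, we examine the continuity of the path, which the original proofs use. It is automatic for convex losses, and without it the theorem is false for nonconvex ones.

**Related Works.** The theorem, the deformation and the integrands are due to Li [2026]. The underlying differential equation goes back to Davidenko [1953], and the conservation of the residual along its solutions is standard in continuation [Allgower and Georg, 1990]. Derivatives of optimizers are obtained from the implicit function theorem by Fiacco [1976] and Alexanderian et al. [2022], and for the group Lasso by Vaiter et al. [2012]. Related path equations appear in Zhou and Wu [2014] and Li and Gu [2022, 2023]. Liu and Grigas [2023] prove uniqueness of such a path assuming Lipschitz Hessians and strong convexity.

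Our ingredients are classical. Averaging a derivative over a segment is Hadamard's lemma, and letting both endpoints move is the idea of strong differentiability [Nijenhuis, 1974]. Similar estimates form the easy steps in proofs of the implicit function theorem [de Oliveira, 2013]. Li's Equation (35) is our identity for two points of the optimal path. What we add is the observation that this identity, written for any two critical points, makes the remaining machinery unnecessary.

## 2 Preliminaries

**Notation.** Let $[d]=\{1,\dots,d\}$, and let $\mathbf 1_b$ be the indicator vector of $b\subseteq[d]$. Powers, absolute values and the product $\odot$ act entrywise. We identify $\mathbb R^{\mathcal A}$ with the vectors in $\mathbb R^d$ that vanish outside $\mathcal A$. Derivatives at $t=0$ and $t=1$ are one-sided.

**Setup.** Fix $\lambda>0$, a loss $f\in C^2(\mathbb R^d)$, and $1\le p<\infty$ with dual exponent $p^*$. (Li's integrands contain $\nabla^2f$ and are defined only for finite $p$.) A group structure $\mathcal G$ consists of disjoint sets $b_1,\dots,b_G\subseteq[d]$ with coefficients $c_g\ge0$. Coordinates in no group are unpenalized. The usual choice is $c_g=|b_g|^{1/p^*}$, but we allow any.

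### 2.1 Learning Objective & Deformation

The objective for $\mathcal G$ is $f(w)+\lambda\sum_g c_g\|w_{b_g}\|_p$. Let $\mathcal G'$ be a second structure, with groups $b'_g$ and coefficients $c'_g$. After adding empty groups, both have the same labels. For $t\in[0,1]$ put

$$
\theta_g(t)=(1-t)\mathbf 1_{b_g}+t\mathbf 1_{b'_g},\qquad c_g(t)=(1-t)c_g+tc'_g,
$$

$$
P(w,t)=\lambda\sum_g c_g(t)\,\|\theta_g(t)\odot w\|_p,\qquad F(w,t)=f(w)+P(w,t). \tag{1}
$$

This is Li's deformation. It equals the old objective at $t=0$ and the new one at $t=1$.

Call $w$ *stationary at time $t$* if it minimizes $v\mapsto\langle\nabla f(w),v\rangle+P(v,t)$. Following Li's convention for nonconvex losses, the optima $w^\star_{\mathcal G}$ and $w^\star_{\mathcal G'}$ need only be stationary at times $0$ and $1$.

For $u\in\mathbb R^{\mathcal A}$ with $u_i\ne0$ for all $i\in\mathcal A$, define

$$
S(u,t)=\nabla_{\mathcal A}F(u,t),\qquad H=\partial_uS,\qquad B=\partial_tS,\qquad \mathfrak R=H^{-1}B,
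$$

the last wherever $H$ is invertible. Appendix A gives these in closed form. We call the zeros of $S$ *critical points*.

**Assumption 2.1** (Invariant Pattern). *The optima $w^\star_{\mathcal G}=x(0)$ and $w^\star_{\mathcal G'}=x(1)$ belong to a family $x(t)$, $t\in[0,1]$, such that:*

*(i) each $x(t)$ has the same support $\mathcal A$, and $S(x(t),t)=0$;*

*(ii) each $H(x(t),t)$ is invertible;*

*(iii) $x$ is continuous.*

These are the hypotheses under which Li works. Condition (i) is the invariance of the sparsity pattern, as spelled out in Li's Appendices F and G. Condition (ii) is the regularity condition of Li's Appendix A.1. Condition (iii) is invoked just before Li's Equation (37), and we return to it in Proposition 3.2.

**Lemma 2.2** (Optimality Conditions). *A local minimizer of $F(\cdot,t)$ is stationary, and a stationary point $w$ with support $\mathcal A$ satisfies $S(w,t)=0$. If $w$ is stationary at time $1$, then $\nabla_if(w)=0$ for every coordinate unpenalized in $\mathcal G'$, and every nonempty group satisfies*

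$$
\|\nabla_{b'_g}f(w)\|_{p^*}\le\lambda c'_g,\qquad
\langle\nabla_{b'_g}f(w),w_{b'_g}\rangle=-\lambda c'_g\|w_{b'_g}\|_p .
$$

*The inequality is an equality when $w_{b'_g}\ne0$.*

## 3 Theory

We state one theorem for an arbitrary pair of structures and then read off the three original statements.

### 3.1 Dynamics of a General Transition

**Theorem 3.1** (Integral Characterization). *Under Assumption 2.1, $x$ is the unique solution of the Volterra equation*

$$
y(t)=w^\star_{\mathcal G,\mathcal A}-\int_0^t\mathfrak R(y(s),s)\,ds,\qquad 0\le t\le1. \tag{2}
$$

*In particular, its endpoint, extended by zero outside $\mathcal A$, is $w^\star_{\mathcal G'}$ and satisfies the optimality conditions of Lemma 2.2.*

The proof is in Appendix C. Uniqueness holds among all curves for which the integral exists. A competing curve is not required to keep its signs or to keep $H$ invertible. One may extend $\mathfrak R$ arbitrarily to the points where we left it undefined, for instance by a pseudoinverse.

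**Proposition 3.2** (Automatic Continuity). *Conditions (i) and (ii) imply (iii) if $f$ is convex. They also imply (iii) if $x$ is bounded and each $x(t)$ is the unique minimizer of $F(\cdot,t)$ on $\mathbb R^{\mathcal A}$.*

For convex losses, a fixed support and an invertible Hessian therefore suffice. Appendix B shows that they do not suffice in general.

### 3.2 Primitive-induced Dynamics

Li's primitive `MOVE_FEATURE` transfers one index $j$ from a source group to a destination group and keeps all coefficients. The primitive `ADJUST_COEFF` replaces one coefficient $c_g$ by $c_{\rm new}$ and keeps all groups. Each is a particular choice of $\mathcal G'$.

**Corollary 3.3** (Li's Theorems 3.7 and 3.8). *For either primitive, under Assumption 2.1, the conclusions of Theorem 3.1 hold with $\mathfrak R$ given by Li's Equation (4) or (5), respectively.*

Only the formulas have to be matched, which is done in Appendix A.2.

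### 3.3 Composite Dynamics

Theorem 3.1 does not require $\mathcal G$ and $\mathcal G'$ to differ by one primitive. A transition made of $K\ge1$ primitives needs only a rescaling of time in (2).

**Corollary 3.4** (Li's Corollary 3.11). *Under Assumption 2.1, $w^\star_{\mathcal G'}$ vanishes outside $\mathcal A$ and*

$$
w^\star_{\mathcal G',\mathcal A}=w^\star_{\mathcal G,\mathcal A}-\int_0^{\sqrt K}\frac1{\sqrt K}\,\mathfrak R\Big(x\big(t/\sqrt K\big),\,t/\sqrt K\Big)\,dt .
$$

*The integrand is Li's Equation (6).*

No decomposition into primitives, and hence no commutativity, enters the argument.

# Appendix

## A Formal Definitions

### A.1 Closed Form of $\mathfrak R$

Let $\mathcal O$ be an open orthant of $\mathbb R^{\mathcal A}$, and restrict all vectors to $\mathcal A$. For $(u,t)\in\mathcal O\times[0,1]$ write

$$
r_g=\|\theta_g\odot u\|_p,\qquad \varphi=|u|^{p-2}\odot u,\qquad a_g=\theta_g^{\,p}\odot\varphi,\qquad \dot a_g=\partial_ta_g .
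$$

The entries of $\theta_g^{\,p}$ are $1$, $(1-t)^p$, $t^p$ or $0$, so $a_g$ is $C^1$. Where $r_g>0$, differentiating $r_g^p=\sum_i\theta_{g,i}^p|u_i|^p$ gives

$$
\nabla r_g=r_g^{1-p}a_g,\qquad \partial_tr_g=\tfrac1p\,r_g^{1-p}\langle\dot a_g,u\rangle .
$$

There are three kinds of groups.

- If $\mathcal A$ meets both $b_g$ and $b'_g$, then $r_g>0$ for all $t$, so $\nabla r_g$ is $C^1$.
- If $\mathcal A$ meets exactly one, then $r_g$ is $(1-t)\|u_{b_g\cap\mathcal A}\|_p$ or $t\|u_{b'_g\cap\mathcal A}\|_p$, which is smooth on $\mathcal O\times[0,1]$.
- If $\mathcal A$ meets neither, then $r_g\equiv0$ and we omit the group from all sums.

Hence $S=\nabla_{\mathcal A}f+\lambda\sum_gc_g(t)\nabla r_g$ is $C^1$ on $\mathcal O\times[0,1]$. The product rule gives

$$
H=\nabla^2_{\mathcal A\mathcal A}f+\lambda(p-1)\sum_gc_g(t)\left(\frac{\operatorname{Diag}(\theta_g^{\,p}\odot|u|^{p-2})}{r_g^{p-1}}-\frac{a_ga_g^\top}{r_g^{2p-1}}\right), \tag{A1}
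$$

$$
B=\lambda\sum_g\left(\frac{(c'_g-c_g)\,a_g+c_g(t)\,\dot a_g}{r_g^{p-1}}-\frac{c_g(t)}{p^*}\,\frac{\langle\dot a_g,u\rangle\,a_g}{r_g^{2p-1}}\right). \tag{A2}
$$

At an endpoint where some $r_g$ vanishes, these expressions are read as their limits, which exist because $S$ is $C^1$.

### A.2 Agreement with the Original Integrands

Since $p-1=p/p^*$, (A1) specializes to the matrix inverted in each of Li's Equations (4)–(6). It remains to compare $B$.

*Feature move.* Here $c'=c$, and the only possibly nonzero $\dot a_g$ are $\dot a_{\rm src}=-p(1-t)^{p-1}\varphi_je_j$ and $\dot a_{\rm dest}=pt^{p-1}\varphi_je_j$, where $e_j$ is the $j$th unit vector. Thus

$$
\begin{aligned}
B={}&\lambda c_{\rm src}(1-t)^{p-1}\left(\frac{(p-1)|u_j|^p\,a_{\rm src}}{r_{\rm src}^{2p-1}}-\frac{p\,\varphi_je_j}{r_{\rm src}^{p-1}}\right)\\
&+\lambda c_{\rm dest}\,t^{p-1}\left(\frac{p\,\varphi_je_j}{r_{\rm dest}^{p-1}}-\frac{(p-1)|u_j|^p\,a_{\rm dest}}{r_{\rm dest}^{2p-1}}\right),
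\end{aligned}
$$

as in Li's Equation (4). An unpenalized source or destination contributes no term, and $B=0$ if $j\notin\mathcal A$.

*Coefficient change.* Every $\dot a_g$ vanishes, so $B=\lambda(c_{\rm new}-c_g)\,r_g^{1-p}a_g$ for the adjusted group, as in Li's Equation (5).

*Composite transition.* Replace $t$ by $t/\sqrt K$ and divide $B$ by $\sqrt K$. Write $r_g^{1-p}=(r_g^p)^{-1/p^*}$ and $r_g^{1-2p}=(r_g^p)^{-1/p^*-1}$. Splitting each coordinate sum over $b_g\cap b'_g$, $b_g\setminus b'_g$ and $b'_g\setminus b_g$ gives Li's Equation (6).

Corollaries 3.3 and 3.4 therefore follow from Theorem 3.1.

## B Limitations

Like the original, Theorem 3.1 concerns a path with fixed support. It says nothing about changes of the active set or about numerical integration error.

Condition (iii) cannot be dropped, even for global minimizers. Take $d=\lambda=c_1=1$, move the only coordinate from its group to the unpenalized set, and let $f(w)=(w-2)^2(w-6)^2-w/2$. Every global minimizer is positive, because $F(w,t)\ge144$ for $w\le0$ while $F(2,t)\le1$. For $w>0$,

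$$
S(w,t)=4(w-2)(w-4)(w-6)+\tfrac12-t .
$$

This cubic alternates in sign at $1,3,5,7$. It therefore has one simple root in each of $(1,3)$, $(3,5)$ and $(5,7)$, and any choice of global minimizers satisfies (i) and (ii).

The middle root is a local maximum. Comparing $w$ with $8-w$ shows that the global minimizer lies in $(1,3)$ at $t=0$ and in $(5,7)$ at $t=1$. The smallest root, however, is a continuous family of stationary points. By Theorem 3.1 the solution of (2) follows that root and ends in $(1,3)$, away from the new global minimizer.

## C Proof of Theorem 3.1

*Proof.* The active coordinates of $x$ are continuous and never vanish, so $x$ stays in one open orthant $\mathcal O$. By Appendix A.1, $S$ is $C^1$ on the convex set $\mathcal O\times[0,1]$.

Let $(u,s)$ and $(v,t)$ be any two zeros of $S$ in this set, and let $\bar H$ and $\bar B$ be the averages of $H$ and $B$ over the segment joining them. The fundamental theorem of calculus gives

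$$
0=S(u,s)-S(v,t)=\bar H(u-v)+(s-t)\bar B .
$$

Fix $\tau\in[0,1]$ and put $z=(x(\tau),\tau)$. As both zeros approach $z$, $\bar B$ tends to $B(z)$ and $\bar H$ tends to the invertible matrix $H(z)$. So for zeros close enough to $z$,

$$
u-v=-(s-t)\,\bar H^{-1}\bar B,\qquad\text{and}\qquad \bar H^{-1}\bar B\to\mathfrak R(z). \tag{$\ast$}
$$

*Different times give the equation.* Apply $(\ast)$ to $(x(s),s)$ and $z$, divide by $s-\tau$, and let $s\to\tau$. This gives $x'(\tau)=-\mathfrak R(x(\tau),\tau)$. The right side is continuous in $\tau$, so integrating shows that $x$ solves (2).

*Equal times give uniqueness.* Let $y$ solve (2). It is continuous and $y(0)=x(0)$, so there is a largest $\tau$ with $y=x$ on $[0,\tau]$. Suppose $\tau<1$. On some interval $[\tau,\tau+\delta]$ we have $y(s)\in\mathcal O$ with $H(y(s),s)$ invertible. The integrand is continuous there, so $y'=-\mathfrak R$ and

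$$
\frac{d}{ds}S(y(s),s)=-H\mathfrak R+B=0 .
$$

Since $S(y(\tau),\tau)=0$, each $(y(s),s)$ on this interval is a zero of $S$. Apply $(\ast)$ to $(y(s),s)$ and $(x(s),s)$. The times are equal, so $y(s)=x(s)$ for all $s>\tau$ close to $\tau$. This contradicts the choice of $\tau$.

Hence $y=x$. Its endpoint is the stationary point $w^\star_{\mathcal G'}$, to which Lemma 2.2 applies. □

## D Proof of Lemma 2.2

*Proof.* The argument is standard. If $w$ is a local minimizer, convexity of $P(\cdot,t)$ gives, for every $v$ and small $\varepsilon>0$,

$$
0\le F(w+\varepsilon(v-w),t)-F(w,t)\le\varepsilon\big(\langle\nabla f(w),v-w\rangle+P(v,t)-P(w,t)\big)+o(\varepsilon).
$$

So $w$ is stationary. If a stationary $w$ has support $\mathcal A$, the function it minimizes is differentiable along $\mathbb R^{\mathcal A}$ at $w$, with gradient $S(w,t)$. This gradient must vanish.

At $t=1$ that function separates over the groups and the unpenalized coordinates. In an unpenalized coordinate it is linear, so its slope $\nabla_if(w)$ is zero. On a group it is

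$$
h(v)=\langle\nabla_{b'_g}f(w),v\rangle+\lambda c'_g\|v\|_p .
$$

This is positively homogeneous and attains its minimum, so the minimum is $0$. Now $h\ge0$ is the stated inequality, and $h(w_{b'_g})=0$ is the stated identity. If $w_{b'_g}\ne0$, the identity and Hölder's inequality give $\|\nabla_{b'_g}f(w)\|_{p^*}\ge\lambda c'_g$. □

## E Proof of Proposition 3.2

*Proof.* Work in $\mathbb R^{\mathcal A}$ and fix $t$. For convex $f$ we use the familiar sphere argument, as in Hjort and Pollard [1993]. The matrix $H(x(t),t)$ is positive semidefinite and invertible, so $x(t)$ is a strict local minimizer. For each small $\varepsilon>0$, the inequality

$$
F(u,s)>F(x(t),s)\qquad\text{whenever }\|u-x(t)\|_2=\varepsilon
$$

holds at $s=t$. By compactness of the sphere, it holds for all $s$ near $t$. The critical point $x(s)$ minimizes the convex function $F(\cdot,s)$, so $F(\cdot,s)\le F(x(t),s)$ on the segment from $x(t)$ to $x(s)$. That segment misses the sphere, and hence $\|x(s)-x(t)\|_2<\varepsilon$.

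In the second case, let $s\to t$ in the inequality $F(x(s),s)\le F(x(t),s)$. Every limit point of $x(s)$ minimizes $F(\cdot,t)$ and so equals $x(t)$. Since $x$ is bounded, $x(s)\to x(t)$. □
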